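\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nF}[1]{|#1|_{\cF}}

\begin{document}

\title{Minimax Estimation of Families of Subclass Probabilities with
Unlabeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}

\noindent When unlabeled data are plentiful, the probability of a class
within a subpopulation can be estimated by averaging fitted class
probabilities over that subpopulation.  This paper determines, up to
logarithmic factors, how accurately one can estimate a whole family of
such probabilities at once.  For every convex model, every known feature
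distribution and every family, the minimax risk with $r$ labels is at
most a constant times $\log^{5/2} r$ times the local packing radius that
appears in Fano's lower bound.  Local entropy therefore determines
minimax rates in convex models under every norm, not just under losses
comparable to Hellinger distance.  For symmetric models the factor is
$\log r$.  This cannot be improved, and it is achieved by estimators that
are affine in the labels.  In the worst case over feature distributions,
accuracy $\epsilon$ takes about $d/\epsilon^2$ labels, where $d$ is the
size of the largest set shattered by both the model and the family.  The
upper bound in this last result holds for nonconvex models too.  Earlier
general characterizations were loose by powers of $1/\epsilon$.

\end{abstract}

\section{Introduction}
\label{intro}

A good deal is now known about the use of unlabeled data in estimating a
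class probability.  Matloff \cite{matloff} proposed fitting a model to
the $r$ labeled observations and averaging the fitted probabilities over
all $n$ observations.  The asymptotic variance is then the sum of a term
of order $1/n$, due to the features, and a term of order $1/r$, due to the
fit.  Later papers, such as \cite{zbc}, \cite{ppi} and \cite{vdl}, allow
the fit to be misspecified, and efficiency bounds are given in \cite{xws}.
These results concern a fixed, finite number of targets.

Matloff also treated subclass probabilities, one subclass at a time.
In applications, though, the same labels must serve for a great many
subclasses.  In his forest example, one would want the proportion of a
cover type in every watershed, in every elevation band, and in any region
that a user outlines on a map.  In his patent example, every combination
of key words defines a subclass.  The number of subclasses can easily be
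exponential in $r$.  We ask how accurately they can all be estimated,
given a model for the conditional class probabilities.

To be specific, let $X$ be the feature vector, with distribution $P$, and
let $Y$ be 1 or 0 according to membership in the class of interest.  The
function $g(x) = \Pr(Y=1 \mid X=x)$ is assumed to lie in a model $G$.
Write $\ip{w}{u} = E[w(X)u(X)]$ and $\|u\|^2 = \ip{u}{u}$.  Our targets are
the numbers $\ip{w}{g}$, for $w$ in a family $\cF$ of weight functions.
The weight $1_W/P(W)$ gives the subclass probability
$q_W = \Pr(Y=1 \mid X \in W)$, and the weight $1_W$ gives
$v_W = \Pr(Y=1, X \in W)$.  If we average a fitted function $\hat g$, our
largest error is $\nF{\hat g - g}$, where
\begin{equation}
\nF{u} = \sup_{w \in \cF} |\ip{w}{u}| .
\end{equation}
Since $\cF$ is arbitrary, this amounts to estimating $g$ under an
arbitrary norm or seminorm.

Two extreme cases are classical.  For a single target and a convex model,
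the risk is determined by the hardest pair of hypotheses, and affine
estimators are nearly optimal \cite{ik,donoho,jn09}.  A union bound extends
this to families, but at the price of a factor $\sqrt{\log|\cF|}$.  At
the other extreme, when the loss is comparable to Hellinger or $L^2$
distance, the risk is determined by local metric entropy
\cite{lecam,birge,yb,neykov}.  Those proofs compare the points of a net by
tests.  They do not carry over to our loss, because two functions can be
close in $\nF{\cdot}$ and yet generate very different data.  Between the
extremes, nearly sharp results are known when the model and the norm have
special structure, such as orthosymmetry \cite{djkp} or a description by
quadratic constraints \cite{jnbook}.

The general problem has been studied in learning theory, where a function
$\hat g$ with small $\nF{\hat g - g}$ is called multiaccurate.  Hu, Peale and
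Reingold \cite{hpr} characterized the number of labels needed for accuracy
$\epsilon$ under a known $P$, using global metric entropy.  Hu and Peale
\cite{hp} did so for the worst $P$, using a mutual shattering dimension of
the model and the family.  In both papers the upper and lower bounds differ
by powers of $1/\epsilon$, so the rate of convergence is left open.

Here we find the rate in both settings, up to logarithms.  For known $P$,
let $\phi_r$ be the supremum of those $\rho$ for which, for some $M \geq 2$,
the model contains $g_1,\ldots,g_M$ with
\begin{equation}
\label{packing}
\nF{g_i - g_j} \geq \rho
\quad \textrm{and} \quad
\|g_i - g_j\|^2 \leq \frac{\log M}{r}
\qquad (i \neq j).
\end{equation}
This is the configuration one constructs in order to apply Fano's
inequality.  Section \ref{convex} proves that, in a convex model, it is
essentially the only obstacle to estimation.  The minimax risk $R_r$
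satisfies
\begin{equation}
\phi_r \ \lesssim\ R_r \ \lesssim\ \phi_r \log^{5/2} r ,
\end{equation}
the lower bound requiring only that some member of $G$ be bounded away from
0 and 1.  The constants do not depend on $P$, on $\cF$ or on any dimension.
The same holds for a normal mean in a bounded convex set, under any norm.

Section \ref{symmetric} reduces the factor to $\log r$ for symmetric
models, using affine estimators, and shows by an example with discrete
features that this factor is needed.  Section \ref{assessing} turns to
unknown $P$ and finite $n$.  The risk there has two terms, as in Matloff's
variance formula, and they show how many labels the unlabeled data can
save.  Section \ref{dsc} lists what remains open.

\section{Basic Framework for Families of Subclasses}
\label{framework}

We take the feature space $\cX$ and the family $\cF$ to be finite.  None of
our bounds involves their sizes, and the restriction will be removed from
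the main theorem after its proof.  The model $G$ is a nonempty closed set of
functions from $\cX$ to $[0,1]$.  Functions that agree on the support of $P$
are identified.  We assume $r \geq 2$.  Logarithms are natural unless a base
is shown, and $C$ and $c$ denote positive absolute constants whose values
may change from line to line.

Until Section \ref{assessing}, $P$ is known, which corresponds to an
unlimited supply of unlabeled data.  We observe $r$ independent labeled
pairs $(X_i,Y_i)$, and the minimax risk is
\begin{equation}
R_r = \inf_{\hat t}\ \sup_{g \in G}\
E \max_{w \in \cF} |\hat t_w - \ip{w}{g}| .
\end{equation}

Define $\phi(s)$ as in (\ref{packing}), but with $s^2 \log M$ in place of
$(\log M)/r$, so that $\phi_r = \phi(r^{-1/2})$.  If $G$ is convex, a
configuration can be shrunk toward one of its points.  Doing this for
general $M$, and then for $M=2$, gives
\begin{align}
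\phi(s) \leq \phi(as) &\leq a\,\phi(s) && (a \geq 1), \label{scale} \\
\nF{g-g'} &\leq \phi(s)\left(1 + 2\|g-g'\|/s\right) && (g,g' \in G).
\label{twopoint}
\end{align}

Most of our upper bounds will be proven for Bayes risks.  The sample space
is finite, so the estimators $\hat g$ with values in a given compact convex
set of functions themselves form a compact convex set.  The risk
$E\nF{\hat g-g}$ is convex and continuous on it.  By the minimax theorem
\cite{sion}, if every finitely supported prior on $G$ admits such an
estimator with Bayes risk at most $B$, then a single one has risk at most
$B$ throughout $G$.

For a random function $U$ with mean zero, let $\tau(U)$ be its subgaussian
constant, the least $s$ such that
\begin{equation}
E \exp \ip{h}{U} \leq \exp\left(s^2\|h\|^2/2\right)
\quad \textrm{for all } h .
\end{equation}
Let $H$ denote entropy and $I$ mutual information.  We will use three
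standard facts.

\begin{itemize}

\item[(S1)] $\tau(U+U') \leq \tau(U) + \tau(U')$, whatever the dependence,
and $\tau(E[U \mid V]) \leq \tau(U)$.

\item[(S2)] $E\|E[U \mid V]\|^2 \leq 2\tau(U)^2 I(U;V) \leq 2\tau(U)^2 H(V)$
for discrete $V$.

\item[(S3)] If $EU=0$ and $\Pr(\ip{h}{U} > x) \leq e^{1-x^2/s^2}$ whenever
$\|h\|=1$ and $x>0$, then $\tau(U) \leq Cs$.

\end{itemize}

\noindent
The first follows from the inequalities of H\"older and Jensen, and the
third is in \cite[Section 2.5]{vershynin}.  The second is the information
bound familiar from \cite{rz}.  To obtain it, let $K_v$ be the
Kullback-Leibler divergence of the law of $U$ given $V=v$ from the law of
$U$.  The Donsker-Varadhan inequality gives
$\ip{h}{E[U \mid V=v]} \leq K_v + \tau(U)^2\|h\|^2/2$.  Now optimize over $h$
and average over $v$.

We also use the Varshamov-Gilbert bound.  For each $d \geq 1$ there are at
least $e^{d/8}$ sign vectors of length $d$, any two of which differ in at
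least $d/4$ places.

\section{Minimax Risk in Convex Models}
\label{convex}

The first lemma says that the error of a posterior mean is subgaussian at
the parametric scale, no matter what the prior is.

\begin{lemma}
\label{posterior}

Draw $g$ from a finitely supported prior, let $D$ consist of $m$ labeled
observations generated from $g$, and draw $g'$ from the posterior,
independently of $g$ given $D$.  Then
\begin{equation}
\tau(g - E[g \mid D]) \leq \tau(g-g') \leq 3/\sqrt m .
\end{equation}

\end{lemma}

\begin{proof}

Suppose first that $|h| \leq 1/2$, and put $S = \sum_{i=1}^m h(X_i)Y_i$.
Since $e^z \leq 1+z+z^2$ for $|z| \leq 1$,
\begin{equation}
\label{mgf}
E\left[ \exp\{\pm 2(S - m\ip{h}{g})\} \mid g \right] \leq \exp(4m\|h\|^2).
\end{equation}
The pairs $(g,D)$ and $(g',D)$ have the same law, and
\[
m\ip{h}{g-g'} = (S - m\ip{h}{g'}) - (S - m\ip{h}{g}).
\]
So the Cauchy-Schwarz inequality gives
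\begin{equation}
\label{mgf2}
E \exp(m\ip{h}{g-g'}) \leq \exp(4m\|h\|^2).
\end{equation}

For general $h$, write $h = h_1+h_2$ with $h_2 = h\,1_{\{|h|>1/2\}}$.  As
$|g-g'| \leq 1$, we have $\ip{h_2}{g-g'} \leq 2\|h_2\|^2$.  Applying
(\ref{mgf2}) to $h_1$, we see that it holds for $h$ as well.  Thus
$\tau(g-g')^2 \leq 8/m$.  Finally,
$g - E[g \mid D] = E[g-g' \mid g,D]$, and (S1) applies.
\end{proof}

Next, a subgaussian prior on a convex model is concentrated in
$\nF{\cdot}$.  The idea is to round the random function to a net, and then
replace it by its conditional mean.  The definition of $\phi$ bounds the
entropy of the rounded function by the old variance, while (S2) bounds the
new variance by that entropy.  Each round halves the variance, apart from
an additive term.

\begin{lemma}
\label{small}

Let $G$ be convex, and let $g$ be a finitely supported random member of $G$
with mean $\bar g$ and $\tau(g-\bar g) \leq s$.  Then
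\begin{equation}
E\nF{g-\bar g} \leq C\phi(s)\log(2+1/s).
\end{equation}

\end{lemma}

\begin{proof}

Fix $\rho > \phi(6s)$.  For each integer $j \geq 0$, let
\[
B_j = \{u : \bar g + u \in G,\ \|u\|^2 \leq js^2\}.
\]
Suppose that $M \geq 2$ points of $B_j$ are at mutual distances at least
$\rho$ in $\nF{\cdot}$.  Their $L^2$ diameter is at most $2s\sqrt j$, and by
the choice of $\rho$ it exceeds $6s\sqrt{\log M}$.  Hence $\log M \leq j/9$.
A maximal separated set is therefore a $\rho$-net for $B_j$ with at most
$e^{j/9}$ points.

Now let $U$ be any finitely supported random function with mean zero,
$\bar g + U \in G$ and $\tau(U) \leq s$.  Put
$J = \lceil \|U\|^2/s^2 \rceil$.  Let $V$ consist of $J$ together with a
nearest point to $U$ in the net for $B_J$, and set $U' = E[U \mid V]$.  By
convexity and (S1), $U'$ has all the properties assumed of $U$.  Both $U$
and $U'$ lie within $\rho$ of the net point, so
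\begin{equation}
\label{move}
\nF{U-U'} \leq 2\rho .
\end{equation}

Comparison with a geometric distribution gives
$H(J) \leq EJ/8 - \log(1-e^{-1/8})$.  Therefore
\[
H(V) \leq H(J) + EJ/9 \leq EJ/4 + 2.2 .
\]
Since $EJ \leq E\|U\|^2/s^2 + 1$, it follows from (S2) that
\begin{equation}
\label{halve}
E\|U'\|^2 \leq 2s^2H(V) \leq \tfrac12 E\|U\|^2 + 5s^2 .
\end{equation}

Start from $U_0 = g-\bar g$, for which $\|U_0\| \leq 1$, and repeat this step
$k = \lceil \log_2(1+s^{-2}) \rceil$ times.  By (\ref{halve}),
$E\|U_k\|^2 \leq 11s^2$, so (\ref{twopoint}) gives
$E\nF{U_k} \leq 8\phi(s)$.  By (\ref{move}),
$E\nF{U_0} \leq 2k\rho + 8\phi(s)$.  Let $\rho$ decrease to $\phi(6s)$ and
use (\ref{scale}).
\end{proof}

These two lemmas do not yet fit together.  Lemma \ref{small} concerns
fluctuations about a fixed center, whereas in Lemma \ref{posterior} the
center moves with the data.  An individual posterior need not be
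subgaussian at the required scale.  We therefore condition on something
other than the data, namely a partition that balances explained variance
against entropy.  Splitting a measure into concentrated pieces at a cost
in entropy is an idea found in \cite{austin} and \cite{eldan}.  What we
need in addition is that the sample should reveal which piece we are in.

\begin{lemma}
\label{partition}

Draw $g$ from a finitely supported prior, and generate from it $L$
independent batches of $m$ labeled observations each.  There is a
function $T$ of $g$ and the data with the following properties.

\begin{itemize}
\item[(a)] Conditionally on each value of $T$, we have
$\tau(g - E[g \mid T]) \leq CL/\sqrt m$.
\item[(b)] Some function $\hat T$ of the data alone satisfies
$\Pr(\hat T \neq T) \leq m2^{-L}$.
\end{itemize}

\end{lemma}

\begin{proof}

For $0 \leq \ell \leq L$, let $\cD_\ell$ be the $\sigma$-field generated by
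the first $\ell$ batches, and let $\cD_{L+1}$ be generated by $g$ and all the
data.  Put
\[
\Delta_\ell = E[g \mid \cD_\ell] - E[g \mid \cD_{\ell-1}],
\qquad 1 \leq \ell \leq L+1 ,
\]
so that $g - Eg = \sum_\ell \Delta_\ell$.  For a partition $T$ of our finite
probability space, define
\[
e_\ell(T) = E\|E[\Delta_\ell \mid T]\|^2,
\qquad
H_j(T) = H(T \mid \cD_j).
\]

Clearly $e_1(T) \leq 1$.  For $\ell \geq 2$, condition on $\cD_{\ell-2}$ and
apply Lemma \ref{posterior} to batch $\ell-1$.  This shows that
$g - E[g \mid \cD_{\ell-1}]$ has conditional subgaussian constant at most
$3/\sqrt m$.  By (S1), so does its conditional expectation $\Delta_\ell$.
Jensen's inequality and (S2) now give
\begin{equation}
\label{energy}
e_\ell(T) \leq E\|E[\Delta_\ell \mid T,\cD_{\ell-2}]\|^2
\leq \frac{18}{m} H_{\ell-2}(T).
\end{equation}

Let $\lambda = 72/m$, and choose $T$ to maximize
\begin{equation}
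\Phi(T) = \sum_{\ell=1}^{L+1} 2^\ell e_\ell(T)
- \lambda \sum_{j=0}^{L} 2^j H_j(T).
\end{equation}
The trivial partition has $\Phi = 0$.  By (\ref{energy}), each term with
$\ell \geq 2$ in the first sum is offset by the term $j = \ell-2$ in the
second.  Hence
\[
0 \leq \Phi(T) \leq 2 - \lambda 2^L H_L(T),
\]
and $H_L(T) \leq m2^{-L}$.  Let $\hat T$ be the most probable cell given the
data.  For any discrete distribution, one minus the largest probability is
at most the entropy.  This proves (b).

For (a), fix a cell $B$ of $T$, an index $\ell$, and an event
$A \in \cD_\ell$ with $p = \Pr(A \mid B) \in (0,1)$.  Consider splitting $B$
into $B \cap A$ and $B \setminus A$.  None of the $e_i$ decreases, and
$e_\ell$ increases by at least
\[
\Pr(B)\,p\,\|E[\Delta_\ell \mid B \cap A] - E[\Delta_\ell \mid B]\|^2 .
\]
For $j \geq \ell$ the entropy $H_j$ is unchanged, because $A \in \cD_j$.  For
$j<\ell$ it increases by at most $\Pr(B)$ times the binary entropy of $p$,
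and so by at most $\Pr(B)\,p\log(e/p)$.  Since
$\sum_{j<\ell} 2^j < 2^\ell$ and $\Phi$ cannot increase,
\begin{equation}
\label{nogain}
\|E[\Delta_\ell \mid B \cap A] - E[\Delta_\ell \mid B]\|^2
\leq \lambda \log(e/p).
\end{equation}

For $\|h\|=1$ and $x>0$, the event
$A = \{\ip{h}{\Delta_\ell - E[\Delta_\ell \mid B]} > x\}$ belongs to
$\cD_\ell$ and has $p<1$.  If $p>0$, the left side of (\ref{nogain}) is at
least $x^2$.  Thus $p \leq e^{1-x^2/\lambda}$.  By (S3), conditionally on $B$,
\[
\tau(\Delta_\ell - E[\Delta_\ell \mid B]) \leq C\sqrt\lambda .
\]
Summing over $\ell$ and using (S1) gives (a).
\end{proof}

We are ready for the main result.

\begin{theorem}
\label{main}

Let $G$ be convex, and let $P$ and $\cF$ be arbitrary.  There is an
estimator $\hat g$ with values in $G$ such that
\begin{equation}
\label{upper}
R_r \leq \sup_{g \in G} E\nF{\hat g - g} \leq C\phi_r \log^{5/2} r .
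\end{equation}
If $G$ contains a function $g_*$ with $\beta \leq g_* \leq 1-\beta$, where
$\beta>0$, then
\begin{equation}
\label{lower}
R_r \geq \frac{\sqrt\beta}{48}\,\phi_r .
\end{equation}

\end{theorem}

\begin{proof}

For (\ref{upper}) it is enough to treat a finitely supported prior.  Apply
Lemma \ref{partition} with $L = \lceil \frac32 \log_2 r \rceil$ and
$m = \lfloor r/L \rfloor$.  Here $L \leq r$, so $m \geq r/(2L)$.  On each cell
of $T$, Lemma \ref{small} applies with $s = CL^{3/2}r^{-1/2}$.  Together
with (\ref{scale}), it gives
\[
E\nF{g - E[g \mid T]} \leq C\phi_r\log^{5/2} r .
\]
Let $\hat g$ be the conditional mean of $g$ on the cell $\hat T$.  It
belongs to $G$, and it differs from $E[g \mid T]$ with probability at most
$m2^{-L} \leq r^{-1/2}$.  By (\ref{twopoint}), the diameter of $G$ in
$\nF{\cdot}$ is at most $3\sqrt r\,\phi_r$.  So this event adds at most
$3\phi_r$ to the Bayes risk, and (\ref{upper}) follows.

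The lower bound is the usual argument.  Take $g_1,\ldots,g_M$ as in
(\ref{packing}), and replace each $g_i$ by $(1-t)g_* + tg_i$, with
$t = \sqrt\beta/6$.  The new functions lie in $G$, are separated by $t\rho$,
and have values in $[\beta/2,1-\beta/2]$.  For $a$ and $b$ in this interval,
the divergence between Bernoulli laws satisfies
$\mathrm{kl}(a,b) \leq 4(a-b)^2/\beta$.  So the divergence between any two
of the laws of the sample is at most $(\log M)/9$.

If a rule identifies a uniformly chosen index with probability $p$, Fano's
inequality then says that $\mathrm{kl}(p,1/M) \leq (\log M)/9$.  But
$\mathrm{kl}(3/4,1/M) \geq (\log M)/6$ for every $M \geq 2$, so $p<3/4$.
Apply this to the rule that selects the hypothesis nearest to $\hat t$.
When that rule errs, the loss is at least $t\rho/2$.  Hence
$R_r \geq t\rho/8$.
\end{proof}

Theorem \ref{main} remains true on an arbitrary feature space, with $G$
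closed and convex in $L^2(P)$ and $\cF$ a countable subset of $L^2(P)$.
Lemma \ref{small} and the lower bound did not use finiteness, so only two
changes are needed.  First, given a finitely supported prior, divide $\cX$
into finitely many cells, on each of which every function in the support
varies by at most $\delta$.  Record only the cell of each $X_i$, so that the
probability space is again finite.  The proof of Lemma \ref{posterior}
gives $\tau \leq \sqrt{8/m}$ for the cell averages of $g-g'$.  The remainder
is symmetric with norm at most $2\delta$, and so has $\tau \leq 2\delta$.
Thus the lemma holds for small $\delta$.  Second, the $G$-valued estimators
form a bounded, closed and convex subset of a Hilbert space, namely that
of square integrable $L^2(P)$-valued functions of a sample with uniform
labels.  This set is weakly compact and each risk is convex and lower
semicontinuous on it, so the minimax theorem still applies.

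The proof used very little about binary labels.

\begin{corollary}
\label{normal}

Let $G$ be a compact convex subset of $\mathbb{R}^p$ of Euclidean diameter
at most 1, and suppose we have $r$ independent observations from
$N(\theta,I)$, with $\theta \in G$.  Measure loss by any seminorm, and define
$\phi_r$ by (\ref{packing}), using that seminorm and the Euclidean norm.
Then the minimax risk lies between $c\phi_r$ and $C\phi_r\log^{5/2} r$.

\end{corollary}

\begin{proof}

The divergence between two laws of the sample is $r\|\theta-\theta'\|^2/2$,
so the lower bound follows as before with $t=1/3$.  For the upper bound we
need Lemma \ref{posterior}, with $D$ a finite-valued summary of a batch.
Let $Z$ be the projection of the batch mean onto a ball so large that
$\|E[Z \mid \theta] - \theta\| \leq \delta$ on $G$, and let $D$ be $Z$ rounded
to within $\delta$.  The projection is 1-Lipschitz, so Gaussian concentration
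gives $\tau(Z - E[Z \mid \theta]) \leq m^{-1/2}$.  Let $(\theta',Z')$ be an
independent copy of $(\theta,Z)$ given $D$.  Then $\theta-\theta'$ differs from
\[
(Z' - E[Z' \mid \theta']) - (Z - E[Z \mid \theta])
\]
by a symmetric term of norm at most $4\delta$.  So
$\tau(\theta-\theta') \leq 3/\sqrt m$ for small $\delta$.  The rest of the
proof is unchanged, with the minimax theorem applied in the weak topology.
\end{proof}

Convexity cannot be dropped.  Let $P$ put a tiny mass on a point $x_0$ and be
uniform on a very large set of other points, and let the only target be
$g(x_0)$.  Let $G$ consist of the constant $1/2$ and of all $\{0,1\}$-valued
functions with $g(x_0)=1$.  A separated configuration has just two members,
at $L^2$ distance $1/2$, so $\phi_r = 0$ for $r \geq 3$.  Yet a random
function of the second kind is indistinguishable from the constant unless
the sample contains $x_0$ or a repeated point.  So the risk is nearly $1/4$.

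\section{The Case of Symmetric Models}
\label{symmetric}

Suppose now that $G = g_0 + K$, where $K$ is convex and $K=-K$.  Balls about
$g_0$ in any smoothness, variation or $\ell^1$ norm have this form.  We can
then use estimators of a very simple kind,
\begin{equation}
\label{affine}
\hat t_w = \ip{w}{g_0}
+ \frac1r \sum_{i=1}^r a_w(X_i)\{Y_i - g_0(X_i)\},
\end{equation}
with one fixed function $a_w$ for each target.  The maximum risk is a convex
function of $a = (a_w)$.

\begin{theorem}
\label{affinethm}

For a symmetric convex model, the estimators (\ref{affine}) satisfy
\begin{equation}
R_r \leq \inf_a\ \sup_{g \in G}\ E\max_{w \in \cF} |\hat t_w - \ip{w}{g}|
\leq C\phi_r\log r .
\end{equation}

\end{theorem}

\begin{proof}

Write $g = g_0+u$, and put
\[
\xi(h) = \frac1r\sum_{i=1}^r h(X_i)\{Y_i-g_0(X_i)\} - \ip{h}{u}.
\]
Let $Q$ range over the joint laws of a function $u \in K$, a sample
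generated from $g_0+u$, a target $w$ and a sign $\sigma$.  The last two may
depend on the first two in any way.  These laws form a weakly compact
convex set, and the maximum risk is $\sup_Q f(a,Q)$, where
\[
f(a,Q) = E_Q\left[\sigma\{\xi(a_w) + \ip{a_w}{u} - \ip{w}{u}\}\right].
\]
This is affine and continuous in each argument.  By the minimax theorem, it
suffices to bound $\inf_a f(a,Q)$ for each $Q$.

Set $U = -E[\sigma u \mid w]$, which lies in $K$.  The infimum is $-\infty$
unless
\begin{equation}
\label{balance}
\ip{h}{U} = E[\sigma\xi(h) \mid w] \quad \textrm{for all } h,
\end{equation}
and in that case it equals $E\ip{w}{U} \leq E\nF{U}$.

Let $\tilde U$ be $U$ multiplied by an independent fair sign.  For
$|h| \leq 1$, equation (\ref{balance}), Jensen's inequality and the
calculation in (\ref{mgf}) give
\[
E\exp(r\ip{h}{\tilde U}) \leq E\cosh(r\xi(h)) \leq \exp(r\|h\|^2).
\]
As in Lemma \ref{posterior}, the outer inequality extends to all $h$, since
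$\ip{h_2}{\tilde U} \leq \|h_2\|^2$ for $h_2 = h\,1_{\{|h|>1\}}$.  Thus
$\tau(\tilde U)^2 \leq 2/r$.  Now $g_0+\tilde U$ is a finitely supported
random member of $G$ with mean $g_0$.  Lemma \ref{small} and (\ref{scale})
give $E\nF{U} = E\nF{\tilde U} \leq C\phi_r\log r$.
\end{proof}

Together with (\ref{lower}), this extends the near optimality of affine
estimators from one target to any number of targets, at a cost that does
not depend on that number.  The map $w \mapsto a_w$ need not be linear.  So
there is no conflict with the known failure of linear smoothers over
$\ell^1$ and Besov balls.

The factor $\log r$ is needed, even with discrete features and an
unrestricted model.

\begin{theorem}
\label{sharp}

For each $r \geq 4$ there are a distribution $P$ and a family $\cF$ of
indicators such that, for the symmetric model $G = [0,1]^{\cX}$,
\begin{equation}
\phi_r \leq \frac{C}{\sqrt r}
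\quad \textrm{and} \quad
R_r \geq \frac{c\log r}{\sqrt r}.
\end{equation}

\end{theorem}

\begin{proof}

Let $J = \lfloor \log_4 r \rfloor$.  For $j=1,\ldots,J$, let block $j$ consist
of $2^j$ points, each of probability $4^{-j}$.  Put the remaining mass on one
further point, which will play no role.  Let $\cF$ contain the indicators of
all subsets of the union of the blocks.  Then $\nF{u}$ lies between
$\|u\|_1/2$ and $\|u\|_1$, where $\|u\|_1$ is the $L^1(P)$ norm over the
blocks.

For the lower bound, any estimator can be replaced by a nearest vector of
the form $(\ip{w}{\hat g})_w$, which at most doubles its loss.  Let
$g(x) = 1/2 \pm \delta_x$ with independent fair signs, where
$\delta_x = 1/(8\sqrt{rP(x)})$.  Changing one sign changes the law of the
sample by a divergence of at most $1/2$, and thus by at most $1/2$ in total
variation.  So $E|\hat g(x)-g(x)| \geq \delta_x/2$, and
\[
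E\|\hat g-g\|_1 \geq \sum_x \frac{\sqrt{P(x)}}{16\sqrt r}
= \frac{J}{16\sqrt r}.
\]

Now take a configuration as in (\ref{packing}), and put $k = \log M$.  Give
$u = g_i-g_1$ the coordinates $z_x = \sqrt{rP(x)}\,u(x)$, and let $z^{(j)}$ be
the part in block $j$.  Then $|z^{(j)}|_2 \leq \sqrt k$, and
\[
\sqrt r\,\|u\|_1 \leq \sum_j 2^{-j/2}|z^{(j)}|_2 .
\]
If $2^j \leq k$, approximate $z^{(j)}$ by a point in a Euclidean net of radius
$32 \cdot 2^j/\sqrt k$.  If $2^j > k$, approximate it by zero.  By the volume
bound for nets and the inequality $\log(1+y) \leq \sqrt y$, the logarithm of
the number of possible approximations is at most
\[
\sum_{2^j \leq k} 2^j\log\left(1+\frac{k}{16 \cdot 2^j}\right)
\leq \frac14\sum_{2^j \leq k}\sqrt{2^jk} < k .
\]
So two of the $g_i$ have the same approximation.  The $L^1$ error of an
approximation is at most $r^{-1/2}$ times
\[
32\sum_{2^j \leq k}\sqrt{2^j/k} + \sum_{2^j>k}\sqrt{k/2^j} \leq C .
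\]
Hence $\rho \leq C/\sqrt r$.
\end{proof}

When $\cX$ is a single point, $R_r$ and $\phi_r$ are both of order $r^{-1/2}$.
For symmetric models, then, both ends of the range
$\phi_r \lesssim R_r \lesssim \phi_r\log r$ occur.

\section{Assessing the Savings in Labels}
\label{assessing}

An analyst deciding whether to collect unlabeled data does not yet know $P$.
We therefore return to the sampling scheme of \cite{matloff}, with $n$
independent observations of which the first $r$ are labeled.  Let $\cW$ be a
family of subclasses, including the empty set, and define
\begin{equation}
R_{r,n} = \inf_{\hat v}\ \sup_{P}\ \sup_{g \in G}\
E\max_{W \in \cW}|\hat v_W - v_W| .
\end{equation}
The model need no longer be convex, so logistic models are included.

Recall that $\cW$ shatters a set $A$ if every subset of $A$ has the form
$A \cap W$.  Let $\nu$, the VC dimension, be the largest size of such a set.
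The model $\gamma$-shatters $A$ if there is a function $t$ such that, for each
$B \subseteq A$, some $g \in G$ has $g \geq t+\gamma$ on $B$ and
$g \leq t-\gamma$ on $A \setminus B$.  Following \cite{hp}, let $d_\gamma$ be
the largest size of a set that is both shattered by $\cW$ and
$\gamma$-shattered by $G$.  This can be far smaller than the dimension of
either one, as when the model is flexible only where the subclasses are
coarse.

Two published results will be needed.

\begin{itemize}

\item[(A)] There are absolute constants $K_0$ and $c_0 \leq 1$ with the
following property \cite{mv}.  If $0<t<1$, and a class of $[0,1]$-valued
functions $c_0t$-shatters no set of more than $d$ points, then in $L^2$ of any
probability measure it has a $t$-net of size at most $(2/t)^{K_0d}$.

\item[(B)] Consider a class of partially defined $\{0,1\}$-valued functions,
and suppose that it realizes all binary patterns on no set of more than $D$
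points.  There is a prediction rule with the following property
\cite{hlw,ahhm}.  For any member $a$ and any distribution on the domain of
$a$, the rule trained on $N$ independent points labeled by $a$ has expected
error at most $D/(N+1)$.

\end{itemize}

The next proof uses the partial functions that Hu and Peale \cite{hp}
associate with a pair of classes, along with boosting \cite{freund}.  The
saving comes from the fact that the boosting takes place only in the
analysis, and so consumes no labels.

\begin{lemma}
\label{mutual}

Let $U$ be a finitely supported random member of $G-G$, with mean zero and
$\tau(U) \leq s$.  Then for $0<\gamma\leq 1$,
\begin{equation}
E\max_{W \in \cW}|\ip{1_W}{U}|
\leq C\gamma + Cs\sqrt{d_\gamma\log^3(2/\gamma)} .
\end{equation}

\end{lemma}

\begin{proof}

If $d_\gamma=0$, then $|U|<2\gamma$ on every member of $\cW$, and we are done.
Put $\eta = 4\gamma/c_0$.  We may also assume $\eta<1$, since the left side is
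at most 1.

For $u \in G-G$ and $W \in \cW$, define a partial function by
\[
a_{u,W}(x) =
\begin{cases}
1 & \textrm{if } x \in W \textrm{ and } u(x)>\eta, \\
0 & \textrm{if } x \notin W \textrm{ and } u(x)<-\eta,
\end{cases}
\]
leaving it undefined elsewhere.  Suppose these functions realize all
patterns on a nonempty set $A$.  Then $\cW$ shatters $A$, so no subset of $A$
with more than $d_\gamma$ points is $\gamma$-shattered by $G$.  Give $A$ the
uniform distribution.  By (A), $G-G$ has an $\eta/2$-net on $A$ of size at most
$(2/\gamma)^{2K_0d_\gamma}$.  By the Varshamov-Gilbert bound, it contains at
least $e^{|A|/8}$ functions at mutual distances exceeding $\eta$.  So (B)
applies with
\[
D = \lceil 16K_0d_\gamma\log(2/\gamma) \rceil .
\]

Given $U$, choose a sign $\sigma$ and a set $W$ to maximize
$\sigma\ip{1_W}{U}$, and let $a = a_{\sigma U,W}$.  We construct a total function
$h$ that imitates $a$ but carries little information.  Let
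$k = \lceil 5\log(2/\gamma) \rceil$.  In round $i=1,\ldots,k$, give the point $x$
the weight
\[
\omega_i(x) = 1_{\{a(x) \textrm{ is defined}\}}\,
2^{-\#\{j<i \,:\, h_j(x)=a(x)\}},
\]
and let $Z_i = \ip{\omega_i}{1}$.  If $Z_i \geq 2^{-k}$, draw $8D$ points from
the distribution $\omega_iP/Z_i$, label them by $a$, and let $h_i$ be the
predictor in (B).  Otherwise draw nothing and let $h_i=0$.  Let $h$ be a
majority vote of $h_1,\ldots,h_k$.

The $Z_i$ are nonincreasing.  In a round in which points are drawn, the
expected error is at most $1/8$, so the conditional mean of $Z_{i+1}$ is at
most $9Z_i/16$.  Hence $EZ_{k+1} \leq (9/16)^k + 2^{-k}$.  Let $\mathcal{E}$ be
the set on which $a$ is defined and differs from $h$.  There we have
$\omega_{k+1} \geq 2^{-k/2}$, and so
\begin{equation}
\label{imitate}
E\,P(\mathcal{E}) \leq 2^{k/2}EZ_{k+1} \leq 2(0.8)^k \leq \gamma .
\end{equation}

Let $V$ record $\sigma$ and the labeled points drawn in each round.  Compare its
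law given $U$ with the following fixed law.  The sign is fair, and each round
is equally likely to be empty or to contain $8D$ points from $P$ with fair
labels.  The likelihood ratio is at most $2\,(2 \cdot 2^{8D(k+1)})^k$.
Therefore $I(U;V) \leq CDk^2$.

By the definition of $a$, we have
$\sigma U(1_W-h) \leq \eta + 1_{\mathcal{E}}$ at every point.  Also, $\sigma h$ is
a function of $V$ with norm at most 1.  So (\ref{imitate}) and (S2) give
\[
E\,\sigma\ip{1_W}{U}
\leq \eta+\gamma+E\|E[U \mid V]\|
\leq \eta+\gamma+Cs\sqrt{Dk^2}. \qedhere
\]
\end{proof}

\begin{theorem}
\label{worst}

Let $\epsilon_r = \sup_{\gamma>0}\min(\gamma,\sqrt{d_\gamma/r})$.  For every
model $G$ and every $n \geq r$,
\begin{equation}
\label{twoterms}
R_{r,n} \leq C\left(\sqrt{\nu/n} + \epsilon_r\log^{3/2} r\right),
\end{equation}
and this bound is achieved by estimators of the form
\begin{equation}
\label{plugin}
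\hat v_W = \frac1n\sum_{i=1}^n \hat g(X_i)1_W(X_i).
\end{equation}
If $G$ is convex and contains a function $g_*$ with
$\beta \leq g_* \leq 1-\beta$, and if $\nu \geq 2$, then
\begin{equation}
R_{r,n} \geq c\beta\left(\min(1,\sqrt{\nu/n}) + \epsilon_r\right).
\end{equation}

\end{theorem}

\begin{proof}

Condition on the empirical distribution $P_n$ of $X_1,\ldots,X_n$, and use it
in place of $P$ in all inner products.  The labeled feature vectors are now a
sample without replacement from a known population.  Lemma \ref{posterior}
still holds, because the sampling scheme entered its proof only through
(\ref{mgf}).  To check that inequality, first average over the labels, which
leaves the exponential of a sum $\sum_{i \leq r}\psi(X_i)$.  By Theorem 4 of
\cite{hoeffding}, its mean is no larger than under sampling with
replacement.

For any finitely supported prior, Jensen's inequality bounds the Bayes risk of
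the posterior mean by $E\max_W|\ip{1_W}{g-g'}|$.  Apply Lemmas
\ref{posterior} and \ref{mutual}, and then the minimax theorem.  We obtain an
estimator $\hat g$, depending on $P_n$ and the labeled data, such that for
every $g \in G$ and $0<\gamma\leq 1$,
\begin{equation}
\label{pool}
E\max_W\left|\frac1n\sum_{i=1}^n(\hat g-g)(X_i)1_W(X_i)\right|
\leq C\gamma + C\sqrt{\frac{d_\gamma\log^3(2/\gamma)}{r}} .
\end{equation}
If $\gamma>\epsilon_r$, then $\sqrt{d_\gamma/r} \leq \epsilon_r$.  In that case
either $d_\gamma=0$ or $\gamma>r^{-1/2}$.  Letting $\gamma$ decrease to
$\epsilon_r$ therefore bounds (\ref{pool}) by $C\epsilon_r\log^{3/2} r$.  For
the one true function $g$, symmetrization, the contraction principle and the
chaining bound for VC classes \cite[Section 8.3]{vershynin} give
\[
E\max_W\left|\frac1n\sum_{i=1}^n g(X_i)1_W(X_i) - v_W\right|
\leq C\sqrt{\nu/n}.
\]
This proves (\ref{twoterms}).

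For the lower bound, first take $g=g_*$, so that the labels say nothing about
$P$, and let $P$ range over the distributions on a shattered set of $\nu$
points.  For two such distributions $P$ and $P'$, some $v_W$ differs by at least
$\frac{\beta}{2}\sum_x|P(x)-P'(x)|$.  The minimax $L^1$ risk for a distribution
on $\nu \geq 2$ points is at least $c\min(1,\sqrt{\nu/n})$, a standard
consequence of Assouad's lemma \cite{tsybakov}.  This gives the first term.

Next let $d = d_\gamma \geq 1$, and let $P$ be uniform on a set $A$ of $d$ points
as in the definition of $d_\gamma$.  Suppose that $|z-t| \leq \gamma$ on $A$.  The
restriction of $G-z$ to $A$ is convex and meets every closed orthant, so it
contains the origin.  Thus $G$ realizes every such $z$.  Put
$\delta = \min(\gamma,\sqrt{d/(32r)})$, and take the functions $t+\delta\sigma$, for
$\sigma$ in a Varshamov-Gilbert set of size $M \geq e^{d/8}$.  Their squared
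distances are at most $4\delta^2 \leq (\log M)/r$.  Since $\cW$ shatters $A$, any
two of them differ by at least $\delta/4$ in some $v_W$.  Hence
$\phi_r \geq \delta/4$ for this $P$, and (\ref{lower}) gives the second term.
\end{proof}

Without unlabeled data we have $n=r$, and the first part of the lower bound
shows that a small risk $\epsilon$ takes on the order of $\nu/\epsilon^2$ labels,
however simple the model is.  With unlabeled data, that many observations are
still required, but most of them can go unlabeled.  By (\ref{pool}), it is
enough to label
\begin{equation}
r = C\,\frac{d_{c\epsilon}}{\epsilon^2}\,\log^3\frac{2}{\epsilon}
\end{equation}
of them.  For every convex model as in the theorem, at least
$c'd_{C'\epsilon}/\epsilon^2$ labels are necessary, where $c'$ and $C'$ depend only
on $\beta$.  By comparison, the upper bounds in \cite{hp}, which make no use of
unlabeled data, carry a fourth or higher power of $1/\epsilon$.

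\section{Conclusions and Discussion}
\label{dsc}

Averaging a suitably fitted function over the unlabeled data is nearly optimal
for estimating any family of subclass probabilities in a convex model.  With a
known feature distribution, the attainable accuracy is given up to logarithms
by the packing problem (\ref{packing}).  In the worst case, the unlabeled data
absorb the dimension of the family, and the labels need pay only for the part
of that dimension which is shared with the model.

Several questions remain.  For convex models without symmetry, the best power
of $\log r$ in Theorem \ref{main} lies between 1 and $5/2$, and we have not
determined it.  Nor do we know whether a logarithm is needed in Theorem
\ref{worst}.  The fitted function in that theorem depends on the unlabeled
data, so the theorem does not settle the version of the problem in \cite{hp}
in which the fit must come from the labeled data alone.

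Finally, the results here concern information rather than computation.  The
fitted functions in Theorems \ref{main} and \ref{worst} come from the minimax
theorem, and the weights in Theorem \ref{affinethm} solve a convex program
that may be very large.  It would be useful to know for which models and
families the same accuracy can be reached efficiently.

\end{document}
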